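\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\clB}{\mathcal{B}}
\newcommand{\clC}{\mathcal{C}}
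\newcommand{\clF}{\mathcal{F}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clI}{\mathcal{I}}
\newcommand{\clK}{\mathcal{K}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clR}{\mathcal{R}}
\newcommand{\clS}{\mathcal{S}}
\newcommand{\clT}{\mathcal{T}}
\newcommand{\clW}{\mathcal{W}}
\newcommand{\fkm}{\mathfrak{m}}
\newcommand{\fkn}{\mathfrak{n}}
\newcommand{\fkM}{\mathfrak{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The number of point actuators in switching stabilization]{On the number of point actuators in switching stabilization of parabolic equations on boxes and tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the Dirac delta actuators that a switching control needs in order to impose the decay rate~$\mu$ on a nonautonomous parabolic equation. The construction of Azmi, Kunisch, and Rodrigues uses at least order~$\mu^{d/2}$ of them in dimension~$d$. For time-dependent reaction coefficients with a given bound and no convection, we show that the worst-case number on a square is, up to constants, the largest number of representations of an integer~$n\le\mu$ as a sum of two squares. In particular, it grows more slowly than every power of~$\mu$. On a cube it is~$\mu^{1/2}$, up to logarithmic factors. Convection changes the answer. On the two-dimensional square torus the worst-case number becomes~$\mu^{1/2}$, up to logarithmic factors, even for an arbitrarily weak steady shear flow and small smooth reaction coefficients. The upper bounds follow from a Hautus-type criterion, valid on bounded Lipschitz domains with~$d\le3$, which is necessary and sufficient when the lower-order terms range over a ball of possibly nonlocal operators.
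\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the number of Dirac actuators required to stabilize a parabolic equation when only one of them may act at a time. The controlled system is
\begin{equation}\label{sys}
\tfrac{\partial}{\partial t}y-\nu\Delta y+a(t,x)y+b(t,x)\cdot\nabla y=u(t)\delta_{c(t)},\qquad y(0,\cdot)=y_0,
\end{equation}
with~$\nu>0$. The input~$u$ is scalar, and the piecewise constant path~$c$ takes its values in a finite set~$\bfx=\{x^1,\dots,x^M\}\subset\Omega$. Here~$d\in\{1,2,3\}$, and~$\Omega$ is either a bounded Lipschitz domain in~$\bbR^d$, with homogeneous Dirichlet or Neumann boundary conditions, or a torus~$\prod_{n=1}^d(\bbR/L_n\bbZ)$. We use the word \emph{box} both for the domains~$\prod_{n=1}^d(0,L_n)$ and for these tori. A box with equal side lengths is a \emph{square} if~$d=2$ and a \emph{cube} if~$d=3$.

The coefficients are real and satisfy
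\begin{equation}\label{assum-ab}
a\in L^\infty(\bbR_+\times\Omega),\qquad b\in L^\infty(\bbR_+,W^{1,\infty}(\Omega))^d,
\end{equation}
and~$b$ is tangent to the boundary in the Neumann case. We put~$H=L^2(\Omega)$, with~$V=W^{1,2}_0(\Omega)$ in the Dirichlet case and~$V=W^{1,2}(\Omega)$ otherwise, so that~$V\subset H=H'\subset V'$. With
\[
A\coloneqq-\nu\Delta+1,\qquad \norm{\psi}{V}^2\coloneqq\langle A\psi,\psi\rangle,\qquad \Arc(t)\coloneqq a(t,\cdot)-1+b(t,\cdot)\cdot\nabla,
\]
system~\eqref{sys} becomes
\begin{equation}\label{sys-op}
\dot y+Ay+\Arc(t)y=u(t)\delta_{c(t)},\qquad y(0)=y_0\in V'.
\end{equation}
Given~$\mu>0$, the aim is to achieve
\begin{equation}\label{goal}
\norm{y(t)}{V'}\le C\ex^{-\mu t}\norm{y_0}{V'}\quad\text{for all }t\ge0,\qquad \norm{u}{L^2(\bbR_+)}\le C\norm{y_0}{V'}.
\end{equation}

Azmi, Kunisch, and Rodrigues~\cite[Thm.~1.1]{AKR24} proved that some finite set~$\bfx$ allows~\eqref{goal}, for convex polygonal domains and somewhat smoother coefficients. Their actuators come from~\cite[Lem.~3.4 and Eq.~(3.7)]{KRW24}. They are placed so that~$\norm{A\psi}{H}^2\ge2\mu\norm{\psi}{V}^2$ for every~$\psi\in\rmD(A)$ vanishing on~$\bfx$. Some nonzero combination of the first~$M+1$ eigenfunctions of~$A$ vanishes on~$\bfx$, so by Weyl's law this placement needs at least order~$\mu^{d/2}$ points. We show that far fewer points suffice on boxes, and we determine how many are needed in several cases.

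\subsection{Main stabilizability results}
Our controls use the cyclic path with dwell time~$\tau>0$,
\begin{equation}\label{path}
c(t)=x^j\quad\text{for}\quad t\in[(iM+j-1)\tau,(iM+j)\tau),\qquad i\in\bbN,\quad1\le j\le M.
\end{equation}

\begin{definition}\label{D:stab}
A nonempty finite set~$\bfx$ \emph{stabilizes a class of operators~$\Arc$ at rate~$\mu$} if there are~$\tau,T,C>0$ with the following property. For each member of the class there are operators~$\clK_k\in\clL(V',L^2(kT,kT+T))$, $k\in\bbN$, such that~\eqref{sys-op}, with the path~\eqref{path} and the input
\[
u|_{(kT,kT+T)}=\clK_k\,y(kT),
\]
satisfies~\eqref{goal} for every~$y_0\in V'$.
\end{definition}

Thus the points and the switching times are common to the whole class and to all initial states. Let~$r_d(n)$ be the number of~$k\in\bbZ^d$ with~$|k|^2=n$, and set
\[
\fkm(\mu)\coloneqq\max_{1\le n\le\mu}r_2(n).
\]
It is classical~\cite[Sect.~18.7]{HW} that~$\fkm(\mu)=\mu^{(\log2+o(1))/\log\log\mu}$ as~$\mu\to+\infty$.

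\begin{theorem}\label{T:main}
Let~$\Omega$ be a box, $d\in\{2,3\}$, and~$R>0$. Consider one of the following classes of coefficients satisfying~\eqref{assum-ab}, with the indicated function~$\fkM$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{m-square} $\Omega$ is a square, $b=0$, $\norm{a}{L^\infty}\le R$, and~$\fkM(\mu)=\fkm(\mu)$.
\item\label{m-cube} $\Omega$ is a cube, $b=0$, $\norm{a}{L^\infty}\le R$, and~$\fkM(\mu)=\mu^{1/2}(\log\mu)^3$.
\item\label{m-box} $\Omega$ is any box, $b=0$, $\norm{a}{L^\infty}\le R$, and~$\fkM(\mu)$ is~$\mu^{1/3}\log\mu$ if~$d=2$, and~$\mu^{3/4}\log\mu$ if~$d=3$.
\item\label{m-conv} $\Omega$ is any box, $\norm{a+b\cdot\nabla}{L^\infty(\bbR_+,\clL(H,V'))}\le R$, and~$\fkM(\mu)=\mu^{(d-1)/2}\log\mu$.
\end{enumerate}
There is~$C_0=C_0(\Omega,\nu,R)$ such that, for every~$\mu\ge2$ and every integer~$M\ge C_0\fkM(\mu)$, some set of~$M$ points stabilizes the class at rate~$\mu$. In fact, $M$ independent uniformly distributed points of~$\Omega$ do so with probability at least~$1-\mu^{-1}$.
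\end{theorem}

The lower bounds hold for a much weaker notion of stabilizability. Let~$M_{\min}(\mu;a,b)$ be the least~$M$ for which there are points~$x^1,\dots,x^M$ such that, for each~$y_0\in V'$, some force~$\sum_ju_j(t)\delta_{x^j}$ with~$u_j\in L^2_{\rm loc}([0,+\infty))$ gives~$\sup_{t\ge0}\ex^{\mu t}\norm{y(t)}{V'}<+\infty$. Here the points may depend on~$(a,b)$, and all actuators may be active together.

\begin{theorem}\label{T:lower}
The following statements hold, with constants~$c_0>0$ independent of~$\mu$.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{l-heat} For large~$\mu$, we have~$M_{\min}(\mu;0,0)\ge c_0\fkm(\mu)$ on a square, and~$M_{\min}(\mu;0,0)\ge c_0\mu^{1/2}$ on a cube.
\item\label{l-shear} Let~$\Omega=(\bbR/L\bbZ)^2$, $\varepsilon>0$, $m\in\bbN$, and~$b=(\varepsilon\sin(2\pi x_2/L),0)$. For every sufficiently large~$\mu$ there is a smooth function~$a=a(x_2)$ with~$\norm{a}{\clC^m}\le\varepsilon$ such that
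\[
M_{\min}(\mu;a,b)\ge c_0\,\mu^{1/2}(\log\mu)^{-2}.
\]
\item\label{l-fixed} For the same~$\Omega$ and~$b$, there is a single smooth function~$a=a(x_2)$ such that~$M_{\min}(\mu;a,b)\ge c_0\,\mu^{1/2}(\log\mu)^{-3}$ along a sequence of rates tending to infinity.
\end{enumerate}
\end{theorem}

Hence case~\ref{m-square} of Theorem~\ref{T:main} is optimal up to a constant factor. Case~\ref{m-cube} is optimal up to logarithmic factors, and so is case~\ref{m-conv} on the square torus.

Theorem~\ref{T:main} is deduced from a criterion which is not restricted to boxes. For~$X\in\{H,V\}$, let~$\clR(X,R)$ be the class of weakly measurable families of operators with~$\norm{\Arc(t)}{\clL(H,X')}\le R$ for almost every~$t>0$.

\begin{theorem}\label{T:test}
Let~$\Omega$ be a bounded Lipschitz domain or a torus, $d\le3$, $X\in\{H,V\}$, and~$R,\mu>0$. A nonempty finite set~$\bfx\subset\Omega$ stabilizes~$\clR(X,R)$ at some rate larger than~$\mu$ if, and only if,
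\begin{equation}\label{test}
\norm{(A-\lambda)\psi}{H}>R\norm{\psi}{X}\quad\text{for all }\lambda\in[0,\mu]\text{ and all }\psi\in\rmD(A)\setminus\{0\}\text{ with }\psi|_\bfx=0.
\end{equation}
Finite sets satisfying~\eqref{test} always exist.
\end{theorem}

\begin{remark}
With~$X=V$, Theorem~\ref{T:test} contains~\cite[Thm.~1.1]{AKR24} and extends it to Lipschitz domains, with a prescribed path and an input that is linear in the sampled state. The operator~$\clK_k$ is computed from the coefficients on~$(kT,kT+T)$, so these must be known at time~$kT$. The numbers~$\tau,T,C$ depend on~$\mu$ and~$\bfx$, and we do not estimate them.
\end{remark}

\begin{remark}
Cases~\ref{m-square}--\ref{m-box} of Theorem~\ref{T:main} extend to flows~$b=\nabla g$, tangent to the boundary in the Neumann case, if~$g(t,x)$ has bounded continuous derivatives of orders zero to two. Indeed, $\ex^{-g/(2\nu)}y$ solves a system without convection, with a rescaled input and with reaction coefficient~$a+\frac1{2\nu}\partial_tg+\frac1{4\nu}|\nabla g|^2-\frac12\Delta g$.
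\end{remark}

\subsection{Approach}
By duality, we must show that adjoint states decaying more slowly than~$\ex^{-\mu t}$ are detected at the points~$x^j$. We multiply the adjoint state by an exponential weight whose rate~$\lambda(t)$ moves slowly across~$[0,\mu]$. At each instant, the points then have to detect only the approximate eigenfunctions of~$A$ at the single level~$\lambda(t)$, and the same points can serve for all levels. Their number is therefore governed by the number of eigenvalues in a window. The window has bounded length without convection, and length of order~$\mu^{1/2}$ with convection.

For the lower bound with convection, we use that a shear flow produces many very accurate approximate eigenfunctions at one level. A small reaction term turns all of them into exact ones.

\subsection{Related literature}
The closest works are~\cite{AKR24} and its nonswitching predecessor~\cite{KRW24}, whose functional setting we use. The placement condition of~\cite{KRW24} is also the one used in the recent paper~\cite{MRS26}. The replacement of simultaneous actuators by fast switching is taken from~\cite{AKR21,AKR24}; Lemma~\ref{L:switch} is a dual form of that argument. Switching controls for autonomous systems are studied in~\cite{Zuazua11,CES20,Berr26}.

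For autonomous parabolic systems, stabilizability is decided by the Fattorini--Hautus criterion, and the number of inputs is tied to geometric multiplicities; see~\cite{BT14}. This is the obstruction behind Theorem~\ref{T:lower}\ref{l-heat}, which is standard; see~\cite{GLMO24} for point observations on cubes. Condition~\eqref{test} is an analogue of Eising's formula for the distance to uncontrollability of a pair of matrices~\cite{Eising84}. What Theorem~\ref{T:test} adds is that the same threshold is valid for time-dependent perturbations. A different, time-averaged, Hautus test for nonautonomous equations is given in~\cite{HHO18}. Weighted identities such as the one in Lemma~\ref{L:weight} are familiar from backward uniqueness~\cite{AN67}.

Our placement of the points uses ideas from sampling theory. Lemma~\ref{L:random} belongs to the same family as the estimates in~\cite{KU21}, and its proof by a decreasing trace resembles the analysis of randomly pivoted Cholesky factorization~\cite{CETW22}. Lemma~\ref{L:square} is an application of the small-ball method~\cite{KM15}. In Section~\ref{S:lower}, the approximate eigenfunctions are of the type constructed by Davies~\cite{Davies99}, and a topological argument for prescribing multiple eigenvalues was used by Colin de Verdi\`ere~\cite{CdV87}.

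\subsection{Notation}
We set~$\bbN=\{0,1,\dots\}$ and~$\bbR_+=(0,+\infty)$. The space of bounded linear operators is~$\clL(X,Y)$, adjoints carry a star, and~$\langle\cdot,\cdot\rangle$ denotes duality pairings. For an interval~$I$, the space~$W(I,X,Y)$ consists of the~$f\in L^2(I,X)$ with~$\dot f\in L^2(I,Y)$. Maximum norms of vectors and functions are written~$\norm{\cdot}{\infty}$. The letters~$C$ and~$c_0$ denote positive constants which may change from line to line.

\subsection{Contents}
Section~\ref{S:assum} lists the hypotheses for an abstract evolution equation, and Section~\ref{S:switch} derives stabilizability from them. Theorems~\ref{T:main} and~\ref{T:test} are proved in Section~\ref{S:proof}, and Theorem~\ref{T:lower} in Section~\ref{S:lower}. Section~\ref{S:final} describes what remains open.

\section{Assumptions}\label{S:assum}
In this section and the next, $V\subset H=H'$ are real separable Hilbert spaces.

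\begin{assumption}\label{A:A}
The inclusion~$V\subset H$ is dense and compact, and~$A\in\clL(V,V')$ is given by~$\langle A\psi,\phi\rangle=(\psi,\phi)_V$.
\end{assumption}

Then~$A$ is positive and self-adjoint in~$H$. Its domain~$\rmD(A)$, with the norm~$\norm{A\,\cdot}{H}$, is compactly embedded in~$V$. We denote its eigenvalues by~$0<\alpha_1\le\alpha_2\le\dots$ and orthonormal eigenfunctions by~$e_1,e_2,\dots$. Fix~$X\in\{H,V\}$ and~$R,\mu>0$.

\begin{assumption}\label{A:rc}
We have~$\Arc\in\clR(X,R)$. In particular, for almost every~$t$, $\norm{\Arc(t)^*\psi}{H}\le R\norm{\psi}{X}$ for all~$\psi\in X$.
\end{assumption}

The actuators are elements~$\Phi_1,\dots,\Phi_M\in\rmD(A)'$. We write~$B^*\psi\coloneqq(\langle\Phi_j,\psi\rangle)_{j=1}^M\in\bbR^M$.

\begin{assumption}\label{A:test}
If~$\lambda\in[0,\mu]$, $\psi\in\rmD(A)\setminus\{0\}$, and~$B^*\psi=0$, then~$\norm{(A-\lambda)\psi}{H}>R\norm{\psi}{X}$.
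\end{assumption}

\section{Stabilizability with a cyclic switching control}\label{S:switch}
Assumptions~\ref{A:A} and~\ref{A:rc} are in force in this section. Constants may depend on~$A,X,R,\mu$ and the actuators, but not on the particular~$\Arc\in\clR(X,R)$. Given~$\tau$, we set~$\Phi(t)\coloneqq\Phi_j$ on the intervals where~\eqref{path} gives~$c(t)=x^j$.

\subsection{Auxiliary results}
On~$I=(0,T)$, consider the state equation and its adjoint,
\begin{align}
\dot y+Ay+\Arc y&=f,&y(0)&\in V',\quad f\in L^2(I,\rmD(A)'),\label{state}\\
-\dot p+Ap+\Arc^*p&=0,&p(T)&\in V.\label{adj}
\end{align}
The usual Galerkin argument, with the test functions~$A^{-1}y$ and~$Ap$, gives unique solutions~$y\in W(I,H,\rmD(A)')\subset\clC(\overline I,V')$ and~$p\in W(I,\rmD(A),H)\subset\clC(\overline I,V)$; compare~\cite[Rem.~3.5]{KRW24}. They satisfy
\begin{equation}\label{wp}
\norm{y}{\clC(\overline I,V')}\le D_T\bigl(\norm{y(0)}{V'}+\norm{f}{L^2(I,\rmD(A)')}\bigr),\qquad\norm{p}{W(I,\rmD(A),H)}\le D_T\norm{p(T)}{V},
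\end{equation}
for a constant~$D_T$, and
\begin{equation}\label{dual}
\langle y(T),p(T)\rangle=\langle y(0),p(0)\rangle+\int_0^T\langle f,p\rangle\rmd t.
\end{equation}

We first give Assumption~\ref{A:test} a quantitative form.

\begin{lemma}\label{L:margin}
Under Assumption~\ref{A:test}, there are~$\epsilon,\Gamma>0$ such that
\[
\norm{(A-\lambda)\psi}{H}^2+\Gamma|B^*\psi|^2\ge R^2\norm{\psi}{X}^2+\epsilon\norm{\psi}{H}^2\quad\text{for all }\lambda\in[0,\mu+\epsilon],\ \psi\in\rmD(A).
\]
\end{lemma}
\begin{proof}
Otherwise the inequality fails for~$(\epsilon,\Gamma)=(1/n,n)$, some~$\lambda_n\in[0,\mu+1/n]$, and some~$\psi_n$ with~$\norm{\psi_n}{X}=1$. Then~$(\psi_n)$ is bounded in~$\rmD(A)$ and~$B^*\psi_n\to0$. Along a subsequence, $\lambda_n\to\lambda\in[0,\mu]$, and~$\psi_n\to\psi$ weakly in~$\rmD(A)$ and strongly in~$V$. The limit satisfies~$\norm{\psi}{X}=1$, $B^*\psi=0$, and~$\norm{(A-\lambda)\psi}{H}\le R$. This contradicts Assumption~\ref{A:test}.
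\end{proof}

\begin{lemma}\label{L:weight}
Let Assumption~\ref{A:test} hold, let~$\epsilon,\Gamma$ be as in Lemma~\ref{L:margin}, and put~$\mu'\coloneqq\mu+\epsilon/2$. There is~$T>0$ such that every solution of~\eqref{adj} satisfies
\begin{equation}\label{obs-all}
\norm{p(0)}{V}^2\le\tfrac12\ex^{-2\mu'T}\norm{p(T)}{V}^2+\Gamma\int_0^T|B^*p|^2\rmd t.
\end{equation}
\end{lemma}
\begin{proof}
Define
\[
\lambda(t)\coloneqq\min\{\epsilon t,\mu+\epsilon\},\qquad w(t)\coloneqq\int_0^t\lambda(s)\rmd s,\qquad\psi\coloneqq\ex^{-w}p.
\]
Then~$\dot\psi=(A-\lambda)\psi+\Arc^*\psi$. The function~$\mathcal E\coloneqq\norm{\psi}{V}^2-\lambda\norm{\psi}{H}^2$ is absolutely continuous. By Young's inequality, the bound~$\dot\lambda\le\epsilon$, and Lemma~\ref{L:margin},
\begin{align*}
\dot{\mathcal E}&=2\norm{(A-\lambda)\psi}{H}^2+2\bigl((A-\lambda)\psi,\Arc^*\psi\bigr)_H-\dot\lambda\norm{\psi}{H}^2\\
&\ge\norm{(A-\lambda)\psi}{H}^2-R^2\norm{\psi}{X}^2-\epsilon\norm{\psi}{H}^2\ge-\Gamma|B^*\psi|^2\ge-\Gamma|B^*p|^2.
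\end{align*}
We have~$\mathcal E(0)=\norm{p(0)}{V}^2$ and~$\mathcal E(T)\le\ex^{-2w(T)}\norm{p(T)}{V}^2$. Since~$w(T)/T\to\mu+\epsilon>\mu'$, we can choose~$T$ with~$\ex^{-2w(T)}\le\frac12\ex^{-2\mu'T}$. Integration over~$(0,T)$ gives~\eqref{obs-all}.
\end{proof}

\begin{lemma}\label{L:switch}
Given~$T,\eta>0$, there is~$\tau>0$, with~$T/(M\tau)\in\bbN$, such that
\[
\int_0^T|B^*p|^2\rmd t\le2M\int_0^T\langle\Phi(t),p(t)\rangle^2\rmd t+\eta\norm{p}{W(I,\rmD(A),H)}^2\quad\text{for all }p\in W(I,\rmD(A),H).
\]
\end{lemma}
\begin{proof}
Let~$T/(M\tau)\in\bbN$, and let~$\Lambda_j\subset I$ be the set of times at which the~$j$th actuator is active. Take~$g\in W^{1,2}(I)$ and a cycle~$I'$ of length~$M\tau$. For~$t\in I'$ and~$s\in I'\cap\Lambda_j$ we have~$|g(t)|\le|g(s)|+(M\tau)^{1/2}\norm{\dot g}{L^2(I')}$. Taking~$L^2$-norms in~$(t,s)$, and then the~$\ell^2$-norm over the cycles, gives
\[
\norm{g}{L^2(I)}\le M^{1/2}\norm{g}{L^2(\Lambda_j)}+M\tau\norm{\dot g}{L^2(I)}.
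\]
Since~$H$ is dense in~$\rmD(A)'$, for each~$\eta'>0$ there are~$h_j\in H$ with~$\norm{h_j-\Phi_j}{\rmD(A)'}\le\eta'$. The choice~$g=(h_j,p)_H$ yields
\[
\norm{\langle\Phi_j,p\rangle}{L^2(I)}\le M^{1/2}\norm{\langle\Phi_j,p\rangle}{L^2(\Lambda_j)}+\bigl((1+M^{1/2})\eta'+M\tau\norm{h_j}{H}\bigr)\norm{p}{W(I,\rmD(A),H)}.
\]
Square, sum over~$j$, and choose first~$\eta'$ and then~$\tau$ small enough.
\end{proof}

\subsection{Norm squeezing over one period}
\begin{corollary}\label{C:squeeze}
Let Assumption~\ref{A:test} hold, and let~$\mu',T$ be as in Lemma~\ref{L:weight}. There are~$\Gamma_1,\tau>0$, with~$T/(M\tau)\in\bbN$, such that the following holds. For each~$\Arc\in\clR(X,R)$ there is~$\clK\in\clL(V',L^2(I))$, of norm at most~$\Gamma_1$, for which the solution of~\eqref{state} with~$f=(\clK y(0))\Phi$ satisfies
\[
\norm{y(T)}{V'}\le\ex^{-\mu'T}\norm{y(0)}{V'}.
\]
\end{corollary}
\begin{proof}
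Put~$\theta\coloneqq\ex^{-\mu'T}$ and~$\Gamma_1^2\coloneqq2M\Gamma$. Use Lemma~\ref{L:switch} with~$\eta=\theta^2/(2\Gamma D_T^2)$. By~\eqref{obs-all} and~\eqref{wp},
\begin{equation}\label{obs-one}
\norm{p(0)}{V}^2\le\Gamma_1^2\norm{\langle\Phi,p\rangle}{L^2(I)}^2+\theta^2\norm{p(T)}{V}^2.
\end{equation}
For~$f=u\Phi$, write~$y(T)=Ey(0)+Gu$. Identity~\eqref{dual} says that~$E^*p(T)=p(0)$ and~$G^*p(T)=\langle\Phi,p\rangle$.

We now use the factorization argument of Douglas~\cite{Douglas66}. By~\eqref{obs-one}, the map
\[
(\Gamma_1G^*v,\theta v)\mapsto E^*v,\qquad v\in V,
\]
is a linear contraction from a subspace of~$L^2(I)\times V$ into~$V$. Extend it to a contraction~$(g,v)\mapsto D_1g+D_2v$ on the whole space. Then~$E^*=\Gamma_1D_1G^*+\theta D_2$. Hence~$\clK\coloneqq-\Gamma_1D_1^*$ satisfies~$E+G\clK=\theta D_2^*$, and this operator has norm at most~$\theta$.
\end{proof}

\subsection{The stabilizability criterion}
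\begin{theorem}\label{T:abstract}
Let Assumption~\ref{A:A} hold. If Assumption~\ref{A:test} holds, then~$\Phi_1,\dots,\Phi_M$ stabilize~$\clR(X,R)$ at a rate~$\mu'>\mu$, in the sense of Definition~\ref{D:stab} with~$\Phi(t)$ in place of~$\delta_{c(t)}$. If it fails, then there are a time-independent~$\Arc\in\clR(X,R)$ and an initial state for which no force~$\sum_ju_j(t)\Phi_j$ produces a decay rate larger than~$\mu$.
\end{theorem}
\begin{proof}
Suppose that Assumption~\ref{A:test} holds. The class~$\clR(X,R)$ is invariant under forward time shifts, and~$\Phi$ is~$T$-periodic. So Corollary~\ref{C:squeeze} provides an operator~$\clK_k$ on each interval~$(kT,kT+T)$, and
\[
\norm{y(kT)}{V'}\le\ex^{-\mu'kT}\norm{y_0}{V'},\qquad\norm{u}{L^2(kT,kT+T)}\le\Gamma_1\ex^{-\mu'kT}\norm{y_0}{V'}.
\]
Together with~\eqref{wp}, this gives~\eqref{goal} with the rate~$\mu'$.

Suppose now that~$\lambda\in[0,\mu]$ and~$\psi\ne0$ satisfy~$B^*\psi=0$ and~$\norm{(A-\lambda)\psi}{H}\le R\norm{\psi}{X}$. Define~$\Arc\in\clR(X,R)$ through its adjoint,
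\[
\Arc^*h\coloneqq-\norm{\psi}{X}^{-2}(h,\psi)_X\,(A-\lambda)\psi.
\]
Then~$(A+\Arc^*)\psi=\lambda\psi$, so~$p=\ex^{\lambda t}\psi$ solves~\eqref{adj}. Since~$B^*\psi=0$, identity~\eqref{dual} gives, for all inputs,
\begin{equation}\label{obstruction}
\langle y(t),\psi\rangle=\ex^{-\lambda t}\langle y_0,\psi\rangle,\qquad t\ge0.
\end{equation}
It remains to take~$y_0=\psi$.
\end{proof}

\section{Proofs of Theorems~\ref{T:main} and~\ref{T:test}}\label{S:proof}

\subsection{Satisfiability of the assumptions on Lipschitz domains}
Assumption~\ref{A:A} holds for~$A=-\nu\Delta+1$ by Rellich's theorem. For coefficients as in the Introduction, integration by parts gives
\[
\Arc^*\psi=(a-1-\nabla\cdot b)\psi-b\cdot\nabla\psi,\qquad\psi\in V.
\]
Since~$\norm{\cdot}{H}\le\norm{\cdot}{V}$, the classes in Theorem~\ref{T:main}\ref{m-square}--\ref{m-box} are contained in~$\clR(H,R+1)$, and the class in~\ref{m-conv} is contained in~$\clR(V,R+1)$.

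Interior elliptic regularity gives~$\rmD(A)\subset W^{2,2}_{\rm loc}(\Omega)$. As~$d\le3$, the elements of~$\rmD(A)$ are continuous in~$\Omega$, and~$\delta_x\in\rmD(A)'$ for each~$x\in\Omega$. For~$\Phi_j=\delta_{x^j}$, Assumption~\ref{A:test} is condition~\eqref{test}.

\begin{proof}[Proof of Theorem~\ref{T:test}]
The equivalence is Theorem~\ref{T:abstract}. Let~$(x^j)$ be dense in~$\Omega$, and suppose that~\eqref{test} fails for every set~$\{x^1,\dots,x^n\}$. We obtain functions~$\psi_n$ with~$\norm{\psi_n}{X}=1$ which are bounded in~$\rmD(A)$ and vanish at~$x^1,\dots,x^n$. A subsequence converges weakly in~$\rmD(A)$ and strongly in~$X$. The limit is continuous, vanishes on a dense set, and has norm one. This is impossible.
\end{proof}

\subsection{Satisfiability of Assumption~\ref{A:test} with random points}
From now on in this section, $\Omega$ is a box, $\mu\ge2$, and~$x^1,x^2,\dots$ are independent and uniformly distributed in~$\Omega$. They are almost surely distinct. For~$\ell\ge1$, put
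\[
\clF_\lambda\coloneqq\{\psi\in\rmD(A)\mid\norm{\psi}{H}=1,\ \norm{(A-\lambda)\psi}{H}\le\ell\}.
\]
We call~$\bfx$ \emph{$\ell$-detecting} if, for every integer~$\lambda\in[0,\mu]$, no element of~$\clF_\lambda$ vanishes on~$\bfx$.

\begin{lemma}\label{L:reduce}
An~$\ell$-detecting set satisfies~\eqref{test} if~$X=H$ and~$\ell\ge R+1$, and also if~$X=V$ and~$\ell\ge R(R+\mu^{1/2})+1$.
\end{lemma}
\begin{proof}
Let~$(\lambda,\psi)$ violate~\eqref{test}, with~$\norm{\psi}{H}=1$. If~$X=V$, then
\[
\norm{\psi}{V}^2=((A-\lambda)\psi,\psi)_H+\lambda\le R\norm{\psi}{V}+\mu,
\]
so~$\norm{\psi}{V}\le R+\mu^{1/2}$. In both cases~$\norm{(A-\lambda)\psi}{H}\le\ell-1$, and therefore~$\psi\in\clF_{\lfloor\lambda\rfloor}$.
\end{proof}

For fixed~$\lambda\in[0,\mu]$, we give~$\rmD(A)$ the equivalent scalar product
\[
[\psi,\phi]\coloneqq(\psi,\phi)_H+\ell^{-2}((A-\lambda)\psi,(A-\lambda)\phi)_H,
\]
with norm~$\|\cdot\|$. Thus~$\|\psi\|^2\le2$ on~$\clF_\lambda$. Define~$\eta_x\in\rmD(A)$ by~$[\eta_x,\psi]=|\Omega|^{1/2}\psi(x)$. The eigenfunctions can be chosen as products of sines and cosines, so that~$|\Omega|e_n^2\le2^d$. Expansion in this basis gives
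\begin{equation}\label{kappa}
\|\eta_x\|^2\le\kappa\quad\text{for all }x\in\Omega,\qquad\text{whenever}\qquad\kappa\ge2^d\sup_{\lambda\in[0,\mu]}\sum_{n\ge1}\frac{\ell^2}{\ell^2+(\alpha_n-\lambda)^2}.
\end{equation}
The series converges because~$d\le3$.

\begin{lemma}\label{L:random}
Let~$\kappa$ be as in~\eqref{kappa}. The probability that~$\{x^1,\dots,x^M\}$ is not~$\ell$-detecting is at most~$4\kappa(\mu+1)\ex^{-M/(4\kappa)}$.
\end{lemma}
\begin{proof}
Fix an integer~$\lambda\in[0,\mu]$. Orthogonality and traces refer to~$[\cdot,\cdot]$. Let~$\Sigma\psi\coloneqq\bbE\bigl([\eta_x,\psi]\eta_x\bigr)$, with~$x$ uniform in~$\Omega$. Then~$[\Sigma\psi,\psi]=\norm{\psi}{H}^2$ and~$\tr\Sigma\le\kappa$.

Let~$N_j$ be the space of~$\psi\in\rmD(A)$ vanishing at~$x^1,\dots,x^j$, with~$N_0=\rmD(A)$, and let~$P_j$ be the orthogonal projection onto it. Consider the positive part
\[
F_j\coloneqq\bigl(P_j\Sigma P_j-\tfrac14\bigr)_+.
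\]
This operator is nonnegative, has finite rank, and has its range in~$N_j$. It satisfies
\begin{equation}\label{Fj}
[F_j\psi,\psi]\ge\norm{\psi}{H}^2-\tfrac14\|\psi\|^2\quad\text{for }\psi\in N_j,\qquad\tr(F_j\Sigma)\ge\tfrac14\tr F_j.
\end{equation}

We claim that
\begin{equation}\label{drop}
\tr F_{j+1}\le\tr F_j-\kappa^{-1}[F_j\eta,\eta],\qquad\eta\coloneqq\eta_{x^{j+1}}.
\end{equation}
If~$P_j\eta=0$, then~$N_{j+1}=N_j$ and~$F_j\eta=0$, so the claim holds. Otherwise let~$v\coloneqq P_j\eta/\|P_j\eta\|$, which is orthogonal to~$N_{j+1}$. Let~$(f_i)$ be an orthonormal basis of the range of~$F_{j+1}$ consisting of eigenvectors. By~\eqref{Fj},
\[
\tr F_{j+1}=\sum_i\bigl(\norm{f_i}{H}^2-\tfrac14\bigr)\le\sum_i[F_jf_i,f_i]\le\tr F_j-[F_jv,v].
\]
Since~$\|P_j\eta\|^2\le\kappa$, this proves~\eqref{drop}.

The mean of~$[F_j\eta,\eta]$ over~$x^{j+1}$ is~$\tr(F_j\Sigma)$. Hence~\eqref{Fj} and~\eqref{drop} give~$\bbE\tr F_{j+1}\le(1-\frac1{4\kappa})\bbE\tr F_j$, and so
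\[
\bbE\tr F_M\le\kappa\,\ex^{-M/(4\kappa)}.
\]
If some~$\psi\in\clF_\lambda$ lies in~$N_M$, then~$\norm{\psi}{H}^2\ge\frac12\|\psi\|^2$, and~\eqref{Fj} implies~$\tr F_M\ge\frac14$. We conclude by Markov's inequality and a sum over the at most~$\mu+1$ values of~$\lambda$.
\end{proof}

\subsection{Satisfiability of Assumption~\ref{A:test} on squares}
On a square or a cube, the eigenvalues of~$A$ have the form~$1+\gamma n$, where~$n\in\bbN$ and~$\gamma>0$ is fixed. The multiplicity of~$1+\gamma n$ is at most~$r_d(n)$. On a square, the logarithmic loss in Lemma~\ref{L:random} can be avoided.

\begin{lemma}\label{L:square}
Let~$\Omega$ be a square. There is~$p_0=p_0(\Omega,\nu,\ell)>0$ such that, for~$\kappa$ as in~\eqref{kappa} and~$M\ge32\kappa p_0^{-2}$, the probability that~$\{x^1,\dots,x^M\}$ is not~$\ell$-detecting is at most~$(\mu+1)\ex^{-Mp_0^2/2}$.
\end{lemma}
\begin{proof}
Zygmund's theorem~\cite{Zygmund74} states that the eigenfunctions of the Laplacian on a square torus satisfy~$\norm{\phi}{L^4}\le C\norm{\phi}{L^2}$, with~$C$ independent of the eigenvalue. By odd or even reflection, the same holds for Dirichlet or Neumann conditions.

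Fix an integer~$\lambda\in[0,\mu]$. Write~$\psi\in\clF_\lambda$ as~$\sum_n\psi_n$, with~$A\psi_n=(1+\gamma n)\psi_n$. By the Cauchy--Schwarz inequality,
\[
\norm{\psi}{L^4}\le C\sum_{n\in\bbN}\norm{\psi_n}{H}\le C\|\psi\|\Bigl(\sum_{n\in\bbN}\frac{\ell^2}{\ell^2+(1+\gamma n-\lambda)^2}\Bigr)^{1/2}\le C(1+\ell/\gamma)^{1/2}.
\]
So the random variable~$Z\coloneqq[\eta_x,\psi]^2$ satisfies~$\bbE Z=1$ and~$\bbE Z^2\le C_1$, with~$C_1$ independent of~$\lambda$ and~$\psi$. The Paley--Zygmund inequality gives~$\bbP(Z\ge\frac14)\ge9/(16C_1)$. With~$\varphi(s)\coloneqq\min\{|s|,1\}$, we obtain
\[
\bbE\varphi([\eta_x,\psi])\ge p_0\coloneqq9/(32C_1)\qquad\text{for all }\psi\in\clF_\lambda.
\]

If an element of~$\clF_\lambda$ vanishes at all the points, then
\[
Y\coloneqq\sup_{\psi\in\clF_\lambda}\Bigl(\bbE\varphi([\eta_x,\psi])-\frac1M\sum_{j=1}^M\varphi([\eta_{x^j},\psi])\Bigr)\ge p_0.
\]
Let~$\sigma_j$ be independent symmetric signs, independent of the points. The function~$\varphi$ is~$1$-Lipschitz and~$\varphi(0)=0$. The symmetrization and contraction inequalities~\cite[Ch.~11]{BLM13} therefore give
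\[
\bbE Y\le\frac2M\,\bbE\sup_{\psi\in\clF_\lambda}\sum_{j=1}^M\sigma_j[\eta_{x^j},\psi]\le\frac{2\sqrt2}{M}\,\bbE\Bigl\|\sum_{j=1}^M\sigma_j\eta_{x^j}\Bigr\|\le2\Bigl(\frac{2\kappa}M\Bigr)^{1/2}\le\frac{p_0}2.
\]
Moving one point changes~$Y$ by at most~$1/M$. The bounded differences inequality~\cite[Ch.~6]{BLM13} then states that~$\bbP(Y\ge\bbE Y+t)\le\ex^{-2Mt^2}$. Take~$t=p_0/2$ and sum over~$\lambda$.
\end{proof}

We also need two elementary properties of~$\fkm$:
\begin{equation}\label{m-prop}
\fkm(5s)\le2\fkm(s)\quad\text{and}\quad\fkm(s)\ge4\log_5s,\qquad s\ge1.
\end{equation}
Recall that a nonzero value~$r_2(n)$ equals~$4\prod(e+1)$, where~$e$ runs over the exponents in~$n$ of the primes congruent to~$1$ modulo~$4$~\cite[Sect.~16.9]{HW}. If~$r_2(n)>4$, then~$n$ has such a prime factor. It is at least~$5$, and dividing~$n$ by it at most halves~$r_2$. This proves the first property. The second follows from~$r_2(5^j)=4(j+1)$.

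\subsection{Proof of Theorem~\ref{T:main}}
Constants here depend only on~$(\Omega,\nu,R)$. We apply Theorem~\ref{T:test} and Lemma~\ref{L:reduce} with~$R+1$ in place of~$R$. It suffices to show that the random set is~$\ell$-detecting with the stated probability, where
\[
\ell=R+2\quad\text{in cases~\ref{m-square}--\ref{m-box}},\qquad\ell=(R+1)(R+1+\mu^{1/2})+1\le C\mu^{1/2}\quad\text{in case~\ref{m-conv}}.
\]

Let~$\fkn$ be the largest number of eigenvalues~$\alpha_n\le2\mu$, counted with multiplicity, in an interval of length~$\ell$. These eigenvalues contribute at most~$2\fkn\sum_{j\ge0}(1+j^2)^{-1}$ to the series in~\eqref{kappa}. The others satisfy~$\alpha_n-\lambda\ge\alpha_n/2$. By Weyl's law they contribute at most~$C\ell^2\mu^{d/2-2}$. So we may take
\begin{equation}\label{kappa-n}
\kappa=C(\fkn+\ell^2\mu^{d/2-2}),
\end{equation}
or any larger number.

\emph{Case~\ref{m-square}.} An interval of length~$\ell$ contains at most~$1+\ell/\gamma$ distinct eigenvalues. By~\eqref{m-prop}, $\fkn\le C\fkm(\mu)$, and we can take~$\kappa=C\fkm(\mu)$. Also~$\log\mu\le C\fkm(\mu)$. Hence, for~$C_0$ large and~$M\ge C_0\fkm(\mu)$, Lemma~\ref{L:square} bounds the probability of failure by~$\mu^{-1}$.

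\emph{Case~\ref{m-cube}.} By a theorem of Gauss~\cite[Ch.~4]{Grosswald85}, the number of primitive representations of~$n>3$ as a sum of three squares is~$0$, $12h(-4n)$, or~$24h(-n)$, where~$h$ is the class number. The class number formula gives~$h(-D)\le CD^{1/2}\log D$. Summing over the square divisors of~$n$, we find
\[
r_3(n)\le Cn^{1/2}\log n\sum_{j^2\mid n}j^{-1}\le Cn^{1/2}(\log n)^2,\qquad n\ge2.
\]
So we can take~$\kappa=C\mu^{1/2}(\log\mu)^2$.

\emph{Cases~\ref{m-box} and~\ref{m-conv}.} The eigenvalues are~$1+\mathfrak q(k)$, where~$\mathfrak q$ is a positive definite quadratic form and~$k$ runs over a subset of~$\bbZ^d$. The classical lattice point estimate for ellipsoids~\cite{Hlawka50} reads
\[
\#\{k\in\bbZ^d\mid\mathfrak q(k)\le t\}=c_{\mathfrak q}t^{d/2}+O(t^{\beta}),\qquad t\ge1,\qquad\beta\coloneqq\tfrac{d(d-1)}{2(d+1)}.
\]
Here~$\beta=\frac13$ for~$d=2$ and~$\beta=\frac34$ for~$d=3$. It follows that~$\fkn\le C(\ell\mu^{d/2-1}+\mu^\beta)$. By~\eqref{kappa-n}, we can take~$\kappa=C\mu^\beta$ in case~\ref{m-box}, and~$\kappa=C\mu^{(d-1)/2}$ in case~\ref{m-conv}.

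In cases~\ref{m-cube}--\ref{m-conv}, Lemma~\ref{L:random} bounds the probability of failure by~$\mu^{-1}$ as soon as
\[
M\ge4\kappa\log\bigl(4\kappa\mu(\mu+1)\bigr).
\]
Since~$\kappa\le C\mu$, the right-hand side is at most~$C\kappa\log\mu\le C_0\fkM(\mu)$.\qed

\section{Lower bounds on the number of actuators}\label{S:lower}

\subsection{Multiple eigenvalues}
\begin{lemma}\label{L:mult}
Let~$(a,b)$ be independent of time, and let~$\lambda<\mu$ be real. Then
\[
M_{\min}(\mu;a,b)\ge\dim\ker(A+\Arc^*-\lambda).
\]
\end{lemma}
\begin{proof}
If there are fewer points than this dimension, then some nonzero~$\psi$ in the kernel vanishes at all of them. As in the proof of Theorem~\ref{T:abstract}, identity~\eqref{obstruction} holds for every input. For~$y_0=\psi$ it excludes the rate~$\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}\ref{l-heat}]
Here~$A+\Arc^*=-\nu\Delta$. On a square, $\gamma n$ has multiplicity at least~$r_2(n)/4-1$. Maximizing over~$n\le\mu/(2\gamma)$ and using~\eqref{m-prop} gives the first bound. On a cube, the indices in~$\{1,\dots,n\}^3$ give~$n^3$ independent eigenfunctions. They have at most~$3n^2$ distinct eigenvalues, all bounded by~$3\gamma n^2$. So one multiplicity is at least~$n/3$. Take the largest~$n$ with~$3\gamma n^2<\mu$.
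\end{proof}

\subsection{A shear flow}\label{sS:shear}
By rescaling space and time, we may assume that~$\Omega=(\bbR/2\pi\bbZ)^2$ and~$\nu=1$. This changes~$\mu$, $\varepsilon$, and the norms of~$a$ only by fixed factors. Let~$b=(\varepsilon\sin x_2,0)$ and~$a=a(x_2)$. Then~$A+\Arc^*=-\Delta-b\cdot\nabla+a$. The function~$\ex^{\im kx_1}f(x_2)$ is a complex eigenfunction with eigenvalue~$\lambda$ when~$f\ne0$ is periodic and
\begin{equation}\label{ode}
f''+(\lambda-k^2+\im\varepsilon k\sin x-a)f=0.
\end{equation}

Let~$J\coloneqq[-\frac\pi2,\frac\pi2]$. It is enough to solve~\eqref{ode} on~$J$, with~$f(\pm\frac\pi2)=0$ and with~$a$ smooth and supported in the interior of~$J$. Indeed, the rules~$a(\pi-x)=a(x)$ and~$f(\pi-x)=-f(x)$ then give a smooth periodic coefficient and a periodic solution.

Fix an integer~$N\ge2$. For large~$\lambda$, set
\[
S\coloneqq\frac{8(N+2)}{\varepsilon}\log\lambda,\qquad\xi_k\coloneqq(\lambda-k^2)^{1/2},\qquad s_k\coloneqq\frac{\varepsilon k}{\xi_k},
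\]
and let~$\clI$ be the set of positive integers~$k<\lambda^{1/2}$ with~$\lambda^{1/2}/S\le\xi_k\le2\lambda^{1/2}/S$. These are the integers in an interval of length at least~$\frac32\lambda^{1/2}S^{-2}$, and they exceed~$\frac12\lambda^{1/2}$. Hence, for large~$\lambda$ and~$j,k\in\clI$,
\begin{equation}\label{I-prop}
\lambda^{1/2}S^{-2}\le\#\clI\le\lambda^{1/2},\qquad\tfrac14\varepsilon S\le s_k\le\varepsilon S,\qquad|\xi_k-\xi_j|=\frac{|k^2-j^2|}{\xi_k+\xi_j}\ge\tfrac14S|k-j|.
\end{equation}

Fix a smooth~$\chi\colon J\to[0,1]$, supported in the interior of~$J$ and equal to~$1$ near~$0$. Our reaction coefficients are built from the real functions
\[
a_z(x)\coloneqq2\chi(x)\operatorname{Re}\sum_{j\in\clI}z_j\ex^{-2\im\xi_jx},\qquad z\in Z\coloneqq\{z\in\bbC^{\clI}\mid\norm{z}{\infty}\le\lambda^{-N}\}.
\]
They satisfy
\begin{equation}\label{az}
\norm{a_z}{\clC^m}\le C_m\lambda^{(m+1)/2-N},\qquad z\in Z,\quad m\in\bbN.
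\end{equation}

The next lemma turns the Dirichlet problems for all~$k\in\clI$ into one fixed point problem. The terms~$a^0$ and~$a^1$ are needed only for Theorem~\ref{T:lower}\ref{l-fixed}.

\begin{lemma}\label{L:match}
Let~$\clB\subset\clC^\infty(J,\bbR)$ be bounded in every~$\clC^n(J)$, and let~$\clB'$ be the closed ball of radius~$\lambda^{-N-1}$ in~$\clC(J,\bbR)$. For all sufficiently large~$\lambda$, depending on~$(\varepsilon,N,\clB)$, there is a continuous map~$\clT\colon\clB\times Z\times\clB'\to Z$ with the following property. If~$\clT(a^0,z,a^1)=z$, then for every~$k\in\clI$, equation~\eqref{ode} with~$a=a^0+a_z+a^1$ has a nonzero solution vanishing at~$\pm\frac\pi2$.
\end{lemma}

\begin{proof}
The set~$\clB$ carries the topology of~$\clC^\infty(J)$. Constants may depend on~$(\varepsilon,N,\clB,\chi)$, and all estimates are uniform in~$k\in\clI$ and~$(a^0,z,a^1)$. In Steps~1 and~2 we omit the index~$k$. Note that~$s\to+\infty$, $s^2/\xi\to0$, and~$\xi\ge\lambda^{1/3}$ for large~$\lambda$. With
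\[
Q\coloneqq\xi^2+\im\xi s\sin x-a^0,\qquad q\coloneqq a_z+a^1,
\]
equation~\eqref{ode} reads~$f''+Qf=qf$.

\emph{Step 1: a nearby equation with explicit solutions.}
For a smooth function~$\omega$ with positive real part, put
\[
\clS\omega\coloneqq\omega^{1/2}(\omega^{-1/2})'',\qquad\vartheta(x)\coloneqq\int_0^x\omega,
\]
with principal square roots. Differentiation shows that~$\omega^{-1/2}\ex^{\pm\im\vartheta}$ solve~$f''+(\omega^2-\clS\omega)f=0$.

We use the classical Liouville--Green iteration
\[
v_0\coloneqq(\xi^{-2}Q)^{1/2},\qquad v_{j+1}\coloneqq(v_0^2+\xi^{-2}\clS v_j)^{1/2}.
\]
Near the constant function~$1$, the square root is Lipschitz in~$\clC^n$, and~$\clS$ is Lipschitz from~$\clC^{n+2}$ to~$\clC^n$. Induction on~$j$ therefore gives, for all fixed~$j,n$ and as~$\lambda\to+\infty$,
\[
\norm{v_j-1}{\clC^n}\to0,\qquad\norm{v_{j+1}-v_j}{\clC^n}\le C_{j,n}\xi^{-2(j+1)}.
\]
Take~$j=2(N+1)$ and~$\omega\coloneqq\xi v_j$. Since~$\clS\omega=\clS v_j$, we have~$\omega^2-\clS\omega=Q+r$ with~$r=\clS v_{j-1}-\clS v_j$. Expanding~$v_0$, we obtain for large~$\lambda$
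\begin{equation}\label{omega}
\norm{r}{\infty}\le\lambda^{-N-1},\qquad\omega=\xi+\tfrac{\im s}2\sin x+\rho,\qquad\norm{\rho}{\clC^2}\le Cs^2/\xi.
\end{equation}
Write~$\vartheta_\pm\coloneqq\vartheta(\pm\frac\pi2)$. By~\eqref{omega}, $\operatorname{Im}\vartheta=\frac s2(1-\cos x)+o(1)$, and
\begin{equation}\label{sizes}
|\ex^{\im\vartheta}|\le C,\qquad|\ex^{-\im\vartheta}|\le C\ex^{s/2},\qquad|\ex^{\im\vartheta_\pm}|\le C\ex^{-s/2},\qquad\int_J|\operatorname{Im}\omega|\rmd x\le s+1.
\end{equation}

\emph{Step 2: the boundary condition.}
Write the equation as~$f''+(Q+r)f=(q+r)f$, and put~$\varpi\coloneqq(q+r)/\omega$. The solutions~$\omega^{-1/2}\cos\vartheta$ and~$\omega^{-1/2}\sin\vartheta$ of the homogeneous equation have Wronskian~$1$. By variation of constants, $f=\omega^{-1/2}F$ is a solution if
\[
F(x)=\sin(\vartheta(x)-\vartheta_-)+\int_{-\pi/2}^x\sin(\vartheta(x)-\vartheta(t))\varpi(t)F(t)\rmd t.
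\]
This solution vanishes at~$-\frac\pi2$, and it is nonzero because~$F'(-\frac\pi2)=\omega(-\frac\pi2)\ne0$. It vanishes at~$\frac\pi2$ exactly when
\[
\clW\coloneqq4\xi\,\ex^{\im(\vartheta_++\vartheta_-)}F(\tfrac\pi2)=0.
\]

Iteration of the Volterra equation gives~$F(\frac\pi2)=\sum_{n\ge0}F^{(n)}$. With~$t_0=-\frac\pi2$ and~$t_{n+1}=\frac\pi2$, the terms are
\[
F^{(n)}=\int_{t_0<t_1<\dots<t_{n+1}}\ \prod_{l=0}^n\sin(\vartheta(t_{l+1})-\vartheta(t_l))\prod_{l=1}^n\varpi(t_l)\rmd t_1\cdots\rmd t_n.
\]
Since~$|\sin\zeta|\le\ex^{|\operatorname{Im}\zeta|}$, the product of sines has modulus at most~$\ex^{s+1}$, by~\eqref{sizes}. This growth is cancelled by the factor~$\ex^{\im(\vartheta_++\vartheta_-)}$. As~$\norm{\varpi}{\infty}\le1$, the terms with~$n\ge2$ together contribute at most~$C\xi\norm{\varpi}{\infty}^2$ to~$\clW$.

The term~$n=0$ contributes~$-2\im\xi(\ex^{2\im\vartheta_+}-\ex^{2\im\vartheta_-})=O(\xi\ex^{-s})$. For~$n=1$ we use
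\begin{align*}
\ex^{\im\vartheta_+}\sin(\vartheta_+-\vartheta)&=\tfrac1{2\im}\bigl(\ex^{2\im\vartheta_+-\im\vartheta}-\ex^{\im\vartheta}\bigr)=-\tfrac1{2\im}\ex^{\im\vartheta}+O(\ex^{-s/2}),\\
\ex^{\im\vartheta_-}\sin(\vartheta-\vartheta_-)&=\tfrac1{2\im}\bigl(\ex^{\im\vartheta}-\ex^{2\im\vartheta_--\im\vartheta}\bigr)=\tfrac1{2\im}\ex^{\im\vartheta}+O(\ex^{-s/2}).
\end{align*}
Their product is~$\frac14\ex^{2\im\vartheta}+O(\ex^{-s/2})$. Altogether,
\[
\Bigl|\clW-\int_Ja_z\frac\xi\omega\ex^{2\im\vartheta}\rmd x\Bigr|\le C\bigl(\xi\ex^{-s/2}+\norm{r}{\infty}+|a^1|_\infty+\norm{a_z}{\infty}^2\bigr).
\]
By~\eqref{I-prop} and the definition of~$S$, we have~$\ex^{-s/2}\le\lambda^{-N-2}$. By~\eqref{az} and~$N\ge2$, we have~$\norm{a_z}{\infty}^2\le C\lambda^{-N-1}$. Restoring the index~$k$, we arrive at
\begin{equation}\label{W-G}
|\clW_k-(\clG z)_k|\le C\lambda^{-N-1},\qquad(\clG z)_k\coloneqq\int_Ja_z\frac{\xi_k}{\omega_k}\ex^{2\im\vartheta_k}\rmd x.
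\end{equation}
The last formula defines a real-linear map~$\clG$ on~$\bbC^{\clI}$, which depends on~$a^0$.

\emph{Step 3: inversion of~$\clG$.}
Put~$g_k\coloneqq\chi\xi_k\omega_k^{-1}\ex^{2\im(\vartheta_k-\xi_kx)}$. Then
\[
(\clG z)_k=\sum_{j\in\clI}z_j\int_Jg_k\ex^{2\im(\xi_k-\xi_j)x}\rmd x+\sum_{j\in\clI}\overline{z_j}\int_Jg_k\ex^{2\im(\xi_k+\xi_j)x}\rmd x.
\]
By~\eqref{omega}, $g_k=\chi\,\ex^{-s_k(1-\cos x)}(1+o(1))$, where~$o(1)$ is meant in~$\clC^2(J)$. Since~$1-\cos x$ is comparable to~$x^2$ on~$J$, and~$s_k$ is comparable to~$S$,
\[
\Bigl|\int_Jg_k\rmd x\Bigr|\ge c_0S^{-1/2},\qquad\norm{g_k''}{L^1(J)}\le CS^{1/2}.
\]
We integrate by parts twice in all the other integrals. By~\eqref{I-prop}, the sum of their moduli is at most
\[
CS^{1/2}\Bigl(\sum_{j\in\clI\setminus\{k\}}\frac1{S^2|k-j|^2}+\#\clI\,\frac{S^2}\lambda\Bigr)\le C\bigl(S^{-3/2}+S^{5/2}\lambda^{-1/2}\bigr)=o(S^{-1/2}).
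\]
Looking at an index~$k$ with~$|z_k|=\norm{z}{\infty}$, we find~$\norm{\clG z}{\infty}\ge\frac12c_0S^{-1/2}\norm{z}{\infty}$. Thus~$\clG$ is invertible, and its inverse has norm at most~$CS^{1/2}$.

\emph{Step 4: the fixed point map.}
Define
\[
\clT(a^0,z,a^1)\coloneqq z-\clG^{-1}(\clW_k)_{k\in\clI}.
\]
The functions~$\omega_k$ and~$r_k$ depend continuously on~$a^0$, and the Volterra series converges uniformly in the data. So~$\clT$ is continuous. By~\eqref{W-G} and Step~3, $\norm{\clT}{\infty}\le CS^{1/2}\lambda^{-N-1}\le\lambda^{-N}$ for large~$\lambda$. Finally, $\clT=z$ means that~$\clW_k=0$ for all~$k\in\clI$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:lower}\ref{l-shear} and~\ref{l-fixed}}
Suppose that~$a$ is real, smooth, and supported in the interior of~$J$, and that the Dirichlet problem for~\eqref{ode} has a nonzero solution~$f_k$ for every~$k\in\clI$. Extend these functions as in Section~\ref{sS:shear}. The real and imaginary parts of the functions~$\ex^{\im kx_1}f_k(x_2)$ are real eigenfunctions of~$A+\Arc^*$ with eigenvalue~$\lambda$. They are linearly independent, because the integers~$k\in\clI$ are positive and distinct. Lemma~\ref{L:mult} and~\eqref{I-prop} give
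\begin{equation}\label{count}
M_{\min}(2\lambda;a,b)\ge2\#\clI\ge2\lambda^{1/2}S^{-2}.
\end{equation}

For~\ref{l-shear}, take~$\lambda=\mu/2$, $N=m+2$, and~$\clB=\{0\}$. By Brouwer's theorem, $\clT(0,\cdot,0)$ has a fixed point~$z\in Z$. Then~\eqref{count} holds for~$a=a_z$. By~\eqref{az}, $\norm{a}{\clC^m}\to0$ as~$\mu\to+\infty$. This proves~\ref{l-shear}.

For~\ref{l-fixed}, put~$N_i\coloneqq i+2$ for~$i\ge1$. We choose levels~$\lambda_i\ge i$ recursively, and denote by~$S_i$, $Z_i$, $a^{(i)}_z$, $\clT_i$ the objects associated with~$(\lambda_i,N_i)$. Once~$\lambda_1,\dots,\lambda_{i-1}$ are fixed, the set
\[
\clB_i\coloneqq\Bigl\{\sum_{l<i}a^{(l)}_{z^l}\Bigm|z^l\in Z_l\Bigr\}
\]
is bounded in every~$\clC^n(J)$. By~\eqref{az}, we can take~$\lambda_i$ so large that Lemma~\ref{L:match} applies to~$\clB_i$, that~$S_i^2\le(\log\lambda_i)^3$, and that
\begin{equation}\label{tail}
|a^{(i)}_z|_{\clC^i}\le2^{-i}\prod_{l<i}\lambda_l^{-N_l-1}\qquad\text{for all }z\in Z_i.
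\end{equation}
By~\eqref{tail}, each series~$\sum_{l>i}a^{(l)}_{z^l}$ converges uniformly in~$x$ and in the~$z^l$. Its maximum norm is at most~$\lambda_i^{-N_i-1}$. Therefore
\[
(z^i)_{i\ge1}\mapsto\Bigl(\clT_i\Bigl(\sum_{l<i}a^{(l)}_{z^l},\ z^i,\ \sum_{l>i}a^{(l)}_{z^l}\Bigr)\Bigr)_{i\ge1}
\]
is a continuous map of the compact convex set~$\prod_iZ_i$, with the product topology, into itself. It has a fixed point, by the Schauder--Tychonoff theorem.

For this fixed point, $a\coloneqq\sum_ia^{(i)}_{z^i}$ is smooth by~\eqref{tail}, and it is supported in the support of~$\chi$. By Lemma~\ref{L:match}, inequality~\eqref{count} holds at every level~$\lambda_i$. With~$\mu_i\coloneqq2\lambda_i$, we obtain~$M_{\min}(\mu_i;a,b)\ge\mu_i^{1/2}(\log\mu_i)^{-3}$.\qed

\section{Final comments}\label{S:final}
On a square, a bounded time-dependent reaction term and the switching constraint together increase the required number of point actuators by at most a constant factor, compared with the heat equation under simultaneous control. On a cube they increase it by at most a power of~$\log\mu$. On the square torus, an arbitrarily weak shear flow raises the worst-case number from~$\mu^{o(1)}$ to~$\mu^{1/2+o(1)}$.

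Several cases are not settled here. Theorem~\ref{T:test} holds on all bounded Lipschitz domains, but our counts use the bounded eigenfunctions and the explicit spectrum of a box. We give no improved count for a general convex polygon, and we do not claim that the exponents in Theorem~\ref{T:main}\ref{m-box} are optimal. The lower bound with convection is proved only on the two-dimensional square torus. For reaction-convection terms on a cube, our results place the worst-case exponent between~$\frac12$ and~$1$. It would also be of interest to determine the exact logarithmic factors, and to estimate the dwell time and the constant in~\eqref{goal} when the number of actuators is close to minimal.

\end{document}
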